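# Smooth Steady Three-Dimensional MHD Boundary Layers With Monotone Flow Angle Over a Permeable Flat Plate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady three-dimensional Prandtl equations are considered over a stationary permeable plate, with or without a transverse magnetic field. The data are smooth and periodic along the span. A unique smooth solution is shown to exist for a short distance downstream of a compatible, attached, exponentially decaying inflow profile, under two geometric conditions. The flow angle must be strictly monotone across the layer, and the skin-friction lines must bend towards the pressure force. No symmetry, smallness or Gevrey regularity is assumed, and the secondary flow may be of order one.

**AMS (MOS) Subject Classification Codes:** 76D10, 35Q35, 76W05

**Key Words:** Three-dimensional boundary layer; secondary flow; permeable wall; skin-friction lines; Nash–Moser method.

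## 1. Introduction

Suction and magnetic fields are standard means of controlling a laminar boundary layer. Mehmood, Ali and Mahmood [1], following Raptis et al. [2], studied their combined effect on a stationary plate under the free stream $ax+bx^2$, by reduction to ordinary differential equations. When the plate is yawed and the suction varies along the span, such a reduction is no longer available. The velocity then changes direction across the layer, which is called secondary flow. The first question becomes whether the equations determine a flow at all.

For plane layers this question was answered by Oleinik. The three-dimensional case is among the open problems of Oleinik and Samokhin [3]. For unsteady flow, Liu, Wang and Yang proved well-posedness when secondary flow is absent [4]. They proved linear ill-posedness around shear flows when it is present [5], by the mechanism of Gérard-Varet and Dormy [6]. Li, Masmoudi and Yang [7] treated unsteady data of Gevrey class 2.

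For steady flow, axisymmetric layers with swirl are considered in [8]. The closest work to ours is that of Shen, Wang and Yang [9]. Their theorem concerns a constant outer flow and sufficiently small perturbations of a plane profile, over an arbitrary finite distance. We know of no existence theorem for smooth steady data with secondary flow of order one and no symmetry.

The present study gives such a theorem, locally in the streamwise direction, under hypotheses (H1)–(H3) below. Secondary flow is used here as a source of regularity. If the flow angle is monotone, it can serve as the normal coordinate, and convection with diffusion becomes a hypoelliptic operator of kinetic type (compare Bouchut [10]). One wall mode escapes this mechanism. In the problem with frozen coefficients, at spanwise wave number $K$, it is damped or amplified at a rate of order $|K|^{1/4}$. The sign is decided by the curvature of the skin-friction lines.

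We use Prandtl's transposition symmetry [11], and the quotient of the normal velocity by the streamwise velocity, familiar from plane flow [12]. The iteration is Moser's [13], with an approximate inverse in the sense of Zehnder [14]. A Nash–Moser scheme was applied to the plane unsteady equations in [15].

Section 2 states the problem and the theorem, and Section 3 contains the proof. Section 4 constructs admissible data and discusses the hypotheses. Section 5 concludes.

## 2. Mathematical description of the problem

The plate is $y=0$, with coordinates $x=(x_1,x_2)$, $x_2\in\mathbb R/2\pi\mathbb Z$. Let $u=(u_1,u_2)$ and $v$ be the tangential and normal velocities. The operators $\nabla$ and $\operatorname{div}$ act in $x$, and $\xi\times\xi'=\xi_1\xi_2'-\xi_2\xi_1'$. The equations are

$$u\cdot\nabla u+vu_y-u_{yy}+Mu=P,\qquad \operatorname{div}u+v_y=0,\tag{2.1}$$

where $P=U\cdot\nabla U+MU$ is the pressure force. The boundary conditions are

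$$u=0,\ v=-w\ \text{ at }y=0,\qquad u\to U\ \text{ as }y\to\infty,\qquad u=u_0\ \text{ at }x_1=0.\tag{2.2}$$

The outer flow $U(x)$ and the suction velocity $w(x)$ are smooth near $x_1=0$, and $U_1>0$. The constant $M\ge0$ is the magnetic parameter. The classical Prandtl problem is the case $M=w=0$.

Fix a smooth decay rate $\alpha>0$ on $x_1=0$, and continue it by $\operatorname{div}(U/\alpha)=0$. Let $\mathcal E$ consist of the functions $f$ for which $e^{\eta}f(x,\eta/\alpha(x))$ is bounded together with all its derivatives in $(x,\eta)$. A function is *flat* if it vanishes to infinite order at $x_1=0$.

We call $u_0$ *compatible* if there is a field $\bar u$ on some strip $|x_1|\le l_0$, with $\bar u-U\in\mathcal E$, which satisfies (2.1)–(2.2) up to a flat residual in the momentum equation. This is necessary for a solution with $u-U\in\mathcal E$. Put $\theta=\bar u_2/\bar u_1$ and $\tau=\bar u_y|_{y=0}$. We assume the following on $x_1=0$.

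- **(H1)** $\bar u_1>0$ for $y>0$, and $\tau_1>0$.
- **(H2)** $|\theta_y|\ge ce^{-\alpha y}$ for all $y\ge0$, with some $c>0$.
- **(H3)** $(\tau\times P)\,\big(\tau\times(\tau\cdot\nabla)\tau\big)>0$.

These are conditions on $u_0$, because (H1) makes the Taylor series of $\bar u$ in $x_1$ unique. Indeed, suppose two choices of $(\bar u,\bar v)$ first differ by $(x_1^{j}p/j,\ x_1^{j-1}r)$. Then $\bar u_1p+r\bar u_y=0$ and $p_1+r_y=0$ on $x_1=0$, so $(r/\bar u_1)_y=0$. Since $r_y=0$ at the wall, $r=p=0$.

**Theorem.** *Let $u_0$ be compatible and satisfy (H1)–(H3). Then, for some $l>0$, problem (2.1)–(2.2) has exactly one solution on $0\le x_1\le l$ with $u-U\in\mathcal E$.*

We replace $y$ by $\alpha y$ and $v$ by $\alpha v+y\,u\cdot\nabla\alpha$, keeping the same letters. Put $\nu=\alpha^2$ and $\operatorname{Div}p=\alpha\operatorname{div}(p/\alpha)$. The problem becomes

$$\mathcal F(u):=u\cdot\nabla u+vu_y-\nu u_{yy}+Mu-P=0,\qquad v=-\alpha w-\int_0^y\operatorname{Div}u.\tag{2.3}$$

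Since $\operatorname{Div}U=0$, the function $v$ is bounded with all its derivatives. The norms of $\mathcal E$ are now $|f|_k=\|e^yf\|_{C^k}$.

After reflecting $x_2$ if necessary, we have $\theta_y>0$. At the wall, (2.3) gives $2\nu\tau_1^2\theta_y=-\tau\times P$. Thus (H3) reads

$$\tau\times(\tau\cdot\nabla)\tau<0.\tag{2.4}$$

## 3. Solution of the problem

### 3.1. The linearized equations

Let $u=\bar u+\varphi$, where $\varphi\in\mathcal E$ vanishes for $x_1\le0$ and at the wall, and $|\varphi|_d\le\varepsilon$. The integer $d$ will be increased finitely many times. For small $l_0$ and $\varepsilon$, the field $u$ satisfies (H1)–(H3) uniformly on $|x_1|\le l_0$. From now on $\theta$ and $\tau$ refer to $u$.

Put $D=u\cdot\nabla+v\partial_y-\nu\partial_y^2+M$. The equation $\mathcal F'(u)p=f$ is

$$L(p,r):=Dp+p\cdot\nabla u+ru_y=f,\qquad \operatorname{Div}p+r_y=0,\qquad r|_{y=0}=0.\tag{3.1}$$

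For any $\zeta(x)$, the *displacement* $(\zeta u_y,\ \zeta v_y-u\cdot\nabla\zeta)$ solves (3.1) with $f=\zeta\,\partial_y\mathcal F(u)$. We shall therefore allow $p$ to slip along $\tau$ at the wall, and remove the slip afterwards by a displacement.

Taking the divergence gives the identity

$$\operatorname{Div}L(p,r)=D(\operatorname{Div}p+r_y)+\big[-Dr_y+u_y\cdot\nabla r+r\operatorname{Div}u_y+\mathcal Sp\big],\tag{3.2}$$

$$\mathcal Sp=2\sum_{i,j}\partial_iu_j\,\partial_jp_i+\nabla v\cdot p_y-\nabla\nu\cdot p_{yy}+c\cdot p,$$

with $c$ smooth and bounded. We replace the continuity equation by two requirements: the bracket in (3.2) equals $\operatorname{Div}f$, and continuity holds at the wall.

We next straighten the flow directions. Let $z$ and $z_\infty$ solve $\tau\cdot\nabla z=0$ and $U\cdot\nabla z_\infty=0$, both being equal to $x_2$ on $x_1=0$. Let $\theta_0,\theta_\infty$ be the values of $\theta$ at $y=0,\infty$. Define

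$$t=z-z_\infty,\qquad Y=\log\Big(1+\frac{(\theta-\theta_0)\,\partial_2z}{(\theta_\infty-\theta)\,\partial_2z_\infty}\Big),\qquad q=1-e^{-Y}.$$

On $x_1=0$ we have $t=0$ and $\partial_1t=\theta_\infty-\theta_0>0$. Hence $(t,z)$ are coordinates for $|t|\le2t_0$, with $t_0$ independent of $\varphi$. By (H2), $Y-y$ is bounded with all its derivatives, and $b=Y_y$ is bounded below by a positive constant. By construction,

$$u\cdot\nabla t=mq,\qquad u\cdot\nabla z=mq^2.$$

Here $m>0$ is smooth, $m$ and $1/m$ are bounded, and $m'\in\mathcal E$. A prime denotes $\partial_Y$.

Write $p=p^1\partial_t+p^2\partial_z$ and $r=-mR$, and set

$$\Lambda=q(\partial_t+q\partial_z),\qquad \Lambda'=q'(\partial_t+2q\partial_z),$$
$$AR=R'''+3R''+2R',\qquad ZR=\Lambda R'-\Lambda'R.$$

Apart from multiples of $\partial_Y$, we have $u\cdot\nabla=m\Lambda$ and $u_y\cdot\nabla=b(m'\Lambda+m\Lambda')$. The two terms containing $m'\Lambda R$ in the bracket of (3.2) therefore cancel. Divide the momentum equation by $\nu b^2$ and the bracket by $\nu b^3m$. We obtain

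$$\begin{aligned}
-p''+a\Lambda p+\{p,\,p',\,e^{-Y}R\}&=F,\\
-AR+aZR+q(B_0\cdot\partial_tp+B_1\cdot\partial_zp)+\{p,\,p',\,p'',\,e^{-Y}R,\,R',\,R''\}&=G,\\
\partial_tp^1(0)-\beta R'(0)+\{p^1(0)\}&=g,
\end{aligned}\tag{3.3}$$

with $p^2(0)=R(0)=0$. Here $a=m/(\nu b^2)$, $\beta=bm|_{Y=0}$, $F=f/(\nu b^2)$, $G=\operatorname{Div}f/(\nu b^3m)$ and $g=0$. Braces denote linear combinations with smooth bounded coefficients.

Every coefficient $c$ in (3.3) satisfies

$$\|c\|_{C^k}\le C_k(1+|\varphi|_{k+d}),\tag{3.4}$$

and so do the derivatives of the coordinate change and its inverse. This follows from the standard estimates for products, compositions, inverses and flows [16, Part II].

The coefficient of $\partial_zp^1$ in $\mathcal Sp$ is

$$\frac{2y\,\partial_2z}{\tau_1\,(\tau\cdot\nabla t)}\ \tau\times(\tau\cdot\nabla)\tau+O(y^2).$$

By (2.4), **the first component of $B_1$ at $Y=0$ equals $-\kappa$ with $\kappa>0$.**

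### 3.2. Frozen coefficients

We omit the braces in (3.3) and freeze the coefficients at a point $(t,z)$, keeping their dependence on $Y$. Replace $\partial_t$ by $\lambda$ and $\partial_z$ by $iK$, where $\gamma=\operatorname{Re}\lambda$ is large. Put

$$T=\lambda+iKq,\quad \Lambda=qT,\quad \rho=|\lambda|+|K|,\quad \ell=|\lambda|^{1/3}+|K|^{1/4},\quad \omega=e^{2Y/3}.$$

The norm $\|\cdot\|$ is that of $L^2(0,\infty)$ in $Y$. Constants in $\lesssim$ and $\asymp$ do not depend on $\lambda$, $K$, $\varphi$ or the frozen point. We use the elementary inequalities

$$\gamma\le\ell^3\lesssim\rho\lesssim\ell^4,\qquad |T|\le\ell|\Lambda|+\ell^3,\tag{3.5}$$

$$\|f\|^2\lesssim\gamma^{-2/3}\Big(\|f'\|^2+\gamma\int q|f|^2\Big).\tag{3.6}$$

For the bound on $T$, distinguish $q\ge1/\ell$ from $q\le1/\ell$. For (3.6), split the half-line at $\gamma^{-1/3}$.

The function $R=\Lambda$ is annihilated by both $A$ and $Z$, so a normalization is needed. Put $\sigma=R/q$. Let $\sigma_0+\sigma_1q$ interpolate $\sigma$ at $q=\frac14$ and $q=\frac12$, and define

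$$\Gamma R=\sigma_0-\frac{iK}{\lambda+|K|}\,\sigma_1.$$

Then $\Gamma\Lambda=(\lambda^2+\lambda|K|+K^2)/(\lambda+|K|)$, so $|\Gamma\Lambda|\asymp\rho$. We append the equation $\Gamma R=j$ to (3.3).

The unknown $V=(p,R)$ has $\omega p\in H^2$, $R'\in H^2$ and $p^2(0)=R(0)=0$. Define

$$[p]=\|\omega p''\|+\|\omega\Lambda p\|+\ell^2\|p\|,\qquad \mathcal N=\|AR\|+\|ZR\|,$$
$$\|V\|_{\mathcal X}=[p]+\ell^{-1}\mathcal N+\gamma^{1/6}|\Gamma R|,$$
$$\|(F,G,g,j)\|_{\mathcal Y}=\|\omega F\|+\ell^{-1}\|G\|+\frac{\ell^{3/2}|g|}{|\lambda|+\ell}+\gamma^{1/6}|j|.$$

From $\operatorname{Re}\Lambda=\gamma q$, interpolation and (3.5), we have

$$\gamma^{1/3}\big(\|\omega p\|+\|\omega p'\|\big)+\ell^{3/2}|p(0)|+\ell^{-1}\|\rho qp\|\lesssim[p].\tag{3.7}$$

**Lemma 1.** *The equation $-p''+a\Lambda p=F$ with prescribed $p(0)$ has a unique solution, and $[p]\lesssim\|\omega F\|+\ell^{3/2}|p(0)|$.*

*Proof.* Subtracting $p(0)\chi(\ell Y)$, with $\chi$ a fixed cutoff, we may assume $p(0)=0$. By (3.6), the form obtained by testing with $\omega^2\bar p$ is coercive. This gives existence, uniqueness and $\|\omega p'\|\lesssim\|\omega F\|$. Testing with $\omega\bar p$ gives

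$$I^2:=\int\omega\big(|p'|^2+|p|^2\big)\lesssim\|\omega F\|\,\|p\|.$$

Divide the region $e^{Y/3}\le\ell$ into intervals $J$ of length $\delta\asymp e^{Y/3}/\ell$. For $Y\le2$ the product $\max_Jq\cdot\max_J|T|$ is $\gtrsim\delta|\lambda|+\delta^2|K|$. For $Y\ge1$ it is $\gtrsim\rho\delta e^{-Y}$. In both cases it is $\gtrsim\delta^{-2}$. Since $T$ is affine in $q$, there is a subinterval of comparable length on which $|\Lambda|\gtrsim\delta^{-2}$ and $|\Lambda'|\lesssim|\Lambda|/\delta$.

Let $\psi$ be a bump of integral one on that subinterval. Integrate by parts in $\int\psi p=\int\psi(F+p'')/(a\Lambda)$ and use Poincaré's inequality. We get

$$\|p\|_{L^2(J)}\lesssim\delta\|p'\|_{L^2(J)}+\delta^2\|F\|_{L^2(J)}.$$

In the remaining region $\ell\le\omega^{1/2}$. Hence $\ell^2\|p\|\lesssim\ell I+\|\omega F\|$, and so $\ell^2\|p\|+\ell I\lesssim\|\omega F\|$.

Finally test with $\omega^2\overline{\Lambda p}$. Use $\operatorname{Re}\Lambda\ge0$, $\Lambda'=e^{-Y}(2T-\lambda)$ and (3.5). This gives

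$$\|\omega\Lambda p\|^2\lesssim\big(\|\omega F\|+\|\omega p'\|\big)\|\omega\Lambda p\|+\big(\|\Lambda p\|+\ell^2\|p\|\big)\,\ell I.$$

Thus $\|\omega\Lambda p\|\lesssim\|\omega F\|$, and the equation bounds $\omega p''$. □

**Lemma 2.** *The problem $-AR+aZR=G$, $\Gamma R=j$ has a unique solution, and $\mathcal N\lesssim\|G\|$.*

*Proof.* The appropriate unknown is

$$n=q(\sigma''+\sigma')=q\,q'^2\sigma_{qq}.$$

Using $q'=1-q$, one finds

$$AR=q'^3R_{qqq}=n'+\frac{2n}q,\qquad ZR=q^2q'(T\sigma_q-iK\sigma),\qquad (ZR)'-\Big(\frac2q-3\Big)ZR=\Lambda n.\tag{3.8}$$

Hardy's inequality gives $n/q\in L^2$, and hence $n\in H_0^1$. Integration by parts shows that the cross term in $\|n'+2n/q\|^2$ is nonnegative. The last identity in (3.8) means that

$$\int\Lambda n\bar\psi+\int ZR\,\Big(\bar\psi'+\frac{2\bar\psi}q-3\bar\psi\Big)=0\qquad(\psi\in H^1_0).\tag{3.9}$$

Take $\psi=n$ and use (3.6). For every admissible $R$ we obtain

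$$\|n'\|+\|n/q\|+\gamma^{1/3}\|n\|\lesssim\mathcal N.\tag{3.10}$$

Now substitute $ZR=(G+n'+2n/q)/a$ in (3.9). For $\psi=n$, the real part of the resulting form in $n$ is at least

$$\gamma\int q|n|^2+c\|n'+2n/q\|^2-C\|n\|^2.$$

It is coercive by (3.6). The Lax–Milgram theorem gives a unique $n$, with $\|n'+2n/q\|\lesssim\|G\|$.

Choose any $\sigma$ with $\sigma''+\sigma'=n/q$, and put $R=q\sigma$. Then $R$ is admissible. The functions $ZR$ and $(G+AR)/a$ satisfy the same first order equation in (3.8), so they differ by a multiple of $q^2q'$. Since $Z(q^2)=\lambda q^2q'$, adding a multiple of $q^2$ to $R$ removes this difference without changing $n$. The remaining freedom is a multiple of $\Lambda$, and it is fixed by $\Gamma R=j$. □

**Lemma 3.** *Every $V=(p,R)$ satisfies*

$$\gamma^{1/6}\Big(\|e^{-Y/3}R\|+\sup_{Y\le2}|R|\Big)+\ell^{-1}\|R\|_{H^3(0,2)}+\gamma^{1/9}\ell^{-1}\big(\|R'\|+\|R''\|\big)\lesssim\|V\|_{\mathcal X}.$$

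*Proof.* We begin with a fact on the interval $0\le\xi\le1$. Let $T$ be any complex affine function with $h=\max|T|\ge1$, and put $W=T\sigma_\xi-T_\xi\sigma$. Then, for some constant $c$,

$$\max|\sigma-cT|\lesssim h^{-1/2}\big(\|\sigma_{\xi\xi\xi}\|_{L^2}+\|W\|_{L^2}\big).\tag{3.11}$$

To prove this, let the bracket be at most one. Let $\xi_0$ minimize $|T|$, so that $|T|\ge h|\xi-\xi_0|/3$. Put $\delta=h^{-1/3}/4$ and $J=[0,1]\cap[\xi_0-2\delta,\xi_0+2\delta]$. Choose $J'\subset J$ of length $\delta$ at distance $\delta$ from $\xi_0$.

Test $\sigma_{\xi\xi}=W_\xi/T$ with a bump of integral one on $J'$. Together with the bound on $\sigma_{\xi\xi\xi}$, this gives $|\sigma_{\xi\xi}|\lesssim\delta^{1/2}$ on $J$. Pick $\xi_1\in J'$ with $|W(\xi_1)|\le\delta^{-1/2}$, and put $c=\sigma(\xi_1)/T(\xi_1)$. Taylor's formula gives $|\sigma-cT|\lesssim\delta^{5/2}$ on $J$. Outside $J$, integration of $(\sigma/T)_\xi=W/T^2$ gives $|\sigma/T-c|\lesssim h^{-3/2}$. This proves (3.11).

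We apply (3.11) in the variable $q$, after rescaling to unit length, on two chains of intervals. Here $s\le\frac14$ is dyadic, and $h_s$ is the maximum of $|T|$ on the interval.

- On $[1-3s,1-s]$, the bracket is $\lesssim\mathcal N$ by (3.8) and (3.10). Also $h_s\asymp|\lambda+iK|+|K|s\gtrsim\gamma+\rho s$.
- On $[s,3s]$ with $s\ge1/\ell$, use $Cs^3T$ in place of $T$. The bracket is $\lesssim s^{3/2}\mathcal N$. Also $h_s\asymp|\lambda|+|K|s\gtrsim\rho s$ and $s^3h_s\gtrsim1$.

In both cases $|\sigma-c_sT|\lesssim h_s^{-1/2}\mathcal N$. Both chains start with $[\frac14,\frac34]$; let $c$ be the constant for that interval. Comparing constants on the overlaps, we get

$$|\sigma-cT|\lesssim\mathcal N\sum_{s'\ge s}h_{s'}^{-1/2}$$

on the interval with index $s$.

It follows that $|R-c\Lambda|\lesssim\rho^{-1/2}\mathcal N$ where $q\ge2/\ell$ and $Y\le2$. The bound extends to the wall. Indeed, for $q\le6/\ell$ the function $R-c\Lambda$ differs from a quadratic polynomial in $q$ by $O(\ell^{-5/2}\mathcal N)$. Summing over the outer chain gives

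$$\|e^{-Y/3}(R-c\Lambda)\|\lesssim\mathcal N\sum_s s^{1/3}(\gamma+\rho s)^{-1/2}\lesssim\gamma^{-1/6}\rho^{-1/3}\mathcal N.$$

Applying $\Gamma$ to $R-c\Lambda$ gives $\rho|c|\lesssim|\Gamma R|+\rho^{-1/2}\mathcal N$. With (3.5), this bounds the first term of the lemma.

Interpolation with $\|AR\|$ bounds the second term, and gives $\|R\|_{H^2(0,2)}\lesssim\ell^{2/3}\|V\|_{\mathcal X}$. For the third term it remains to solve $\sigma''+\sigma'=n/q$ on $Y\ge1$ and use (3.10). □

**Lemma 4.** *For large $\gamma$, the frozen operator $V\mapsto(F,G,g,j)$ is an isomorphism from $\mathcal X$ to $\mathcal Y$. It and its inverse are bounded uniformly in $\lambda$ and $K$.*

*Proof.* Let $V_1=(p_1,R_1)$ have $p_1(0)=(1,0)$ and $F=G=j=0$. By Lemmas 1 and 2 and (3.7), it exists and $\|V_1\|_{\mathcal X}\lesssim\ell^{3/2}$. Any solution is the one with $p(0)=0$ plus a multiple of $V_1$, chosen to satisfy the third equation. It therefore suffices to prove

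$$|R'(0)|\lesssim(|\lambda|+\ell)\,\ell^{-3/2}\|V\|_{\mathcal X}\ \text{ for all }V,\qquad |\Delta|\gtrsim|\lambda|+\ell,\tag{3.12}$$

where $\Delta=\lambda-\beta R_1'(0)$.

*Case $|\lambda|\ge\ell^2$.* By Lemma 3,

$$|R'(0)|\lesssim\|R\|_{L^2(0,2)}^{1/2}\|R\|_{H^3(0,2)}^{1/2}\lesssim\gamma^{-1/12}\ell^{1/2}\|V\|_{\mathcal X}.$$

In particular $|R_1'(0)|\lesssim\gamma^{-1/12}|\lambda|$, and (3.12) follows.

*Case $|\lambda|\le\ell^2$.* Now $\ell\asymp|K|^{1/4}$. Let $E$ be the decaying solution of $E_{ss}=s^2E$ with $E(0)=1$. It is positive for $s\ge0$ and has Gaussian decay in $|\arg s|\le\pi/8$. Put

$$a_0=a(0),\qquad \mu=(ia_0K)^{1/4},\quad \arg\mu=\pm\pi/8,\qquad e(q)=E(\mu q).$$

Let $S=-AR+aZR$ and $S_0=-R_{qqq}+a_0(\Lambda R_q-\Lambda_qR)$. On $q\le\frac12$ we have $|S-S_0|\lesssim q(|AR|+|ZR|)$. With $X=qR_q-2R$,

$$qS_0=-X_{qq}+ia_0Kq^2X+a_0\lambda q(qR_q-R).$$

Moreover $X(0)=0$, $X_q(0)=-R'(0)$, and $|qR_q-R|\lesssim q^2\ell\|V\|_{\mathcal X}$ by Lemma 3. Multiply by $e$ and integrate by parts. The boundary terms at $q=\frac12$ are exponentially small, and so

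$$R'(0)=-\int_0^{1/2}qeS\,dq+O(\ell^{-1})\|V\|_{\mathcal X}.\tag{3.13}$$

The $L^2(dq)$ norm of $qe$ is $O(\ell^{-3/2})$. This proves the first part of (3.12).

For $V_1$ we have $p_1^2=0$ and $S=-q(\lambda B_0+iKB_1)\cdot p_1$. Let $\chi(q)$ be a cutoff equal to one on $[0,\frac12]$. Applying $-\partial_Y^2+a\Lambda$ to $\chi e$ leaves an error of size $O(\ell)$ in a layer of width $1/\ell$. Lemma 1 therefore gives $[p_1^1-\chi e]\lesssim\ell^{1/2}$. In the present case we also have $\|\lambda p\|+\|Kq^2p\|\lesssim[p]$. Together with (3.7), these facts give

$$S=i\kappa Kqe+O(\ell^{3/2})\quad\text{in }L^2(0,\tfrac12).$$

Insert this in (3.13) and rotate the contour. We obtain

$$\Delta=\lambda+\frac{\beta\kappa}{a_0}\Big(\int_0^\infty s^2E^2\,ds\Big)\mu+O(\ell^{1/2}).\tag{3.14}$$

Since $\kappa>0$, the arguments of the two main terms differ by at most $5\pi/8$. This proves (3.12). □

### 3.3. Variable coefficients

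**Proposition 5.** *There are $d$ and $\varepsilon>0$ with the following properties.*

*(i) Let $|\varphi|_d\le\varepsilon$, and let $f\in\mathcal E$ vanish for $x_1\le0$. On $t\le t_0$ there are $p\in\mathcal E$ and $\zeta(x)$, both vanishing for $x_1\le0$, such that $p=0$ at the wall and*

$$\mathcal F'(u)p=f-\zeta\,\partial_y\mathcal F(u),\qquad |p|_k+\|\zeta\|_{C^k}\le C_k\Theta_k,$$

*where $\Theta_k=|f|_{k+d}+|\varphi|_{k+d}|f|_d$.*

*(ii) Suppose that $\mathcal F(u)=0$ on $0\le t\le s$, where $s\le t_0$. If a flat $p\in\mathcal E$ vanishes at the wall and solves $\mathcal F'(u)p=0$ on this region, then $p=0$ there.*

*Proof. Step 1: inversion.* Extend the coefficients of (3.3) to all $t$ by substituting $\vartheta(t)$ for $t$. Here $\vartheta\in C_c^\infty$, $|\vartheta|\le2t_0$, and $\vartheta(t)=t$ for $|t|\le t_0$. Cut off the right sides beyond $t_0$. For functions of $(t,z,Y)$, define $\mathcal X$ and $\mathcal Y$ by taking the Fourier transform after multiplication by $e^{-\gamma t}$, and integrating the squares of the previous norms over the frequencies. Let $\mathcal L$ be the operator (3.3) together with $\Gamma$. Below, $o(1)$ refers to $\gamma\to\infty$.

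A frequency shift $\eta$ changes each frequency weight in these norms by a relative amount at most $C\gamma^{-1/3}(1+|\eta|)^C$. It changes $K/(\lambda+|K|)$ by at most $C|\eta|/\gamma$. The Fourier transforms of the coefficients are finite measures with rapidly decreasing tails, uniformly in $Y$. By Young's inequality, multiplication by such functions commutes with the weights and with $\Gamma$ up to relative errors $o(1)$.

By (3.7) and Lemma 3, all the terms in braces in (3.3) have norm $o(1)$ from $\mathcal X$ to $\mathcal Y$. The commutators of the principal terms with a cutoff in $(t,z)$ have the same form as the braces. The commutator with $\Gamma$ also has norm $o(1)$, by the supremum bound in Lemma 3.

Choose a finite partition of unity $\phi_i(t,z)$, and cutoffs $\psi_i$ equal to one on $\operatorname{supp}\phi_i$. Take them with bounded overlap and independent of $t$ for large $|t|$. Arrange that on $\operatorname{supp}\psi_i$ the principal coefficients are within $\epsilon_1$ of those of a frozen operator $\mathcal L_i$. Lemma 4 and the preceding remarks give

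$$\Big\|\mathcal L\sum_i\psi_i\mathcal L_i^{-1}\phi_i-\mathrm{Id}\Big\|\le C\epsilon_1+o(1),$$

$$\|V\|_{\mathcal X}^2\lesssim\sum_i\|\mathcal L_i\phi_iV\|_{\mathcal Y}^2\lesssim\|\mathcal LV\|_{\mathcal Y}^2+(\epsilon_1^2+o(1))\|V\|_{\mathcal X}^2.$$

Fix $\epsilon_1$ small and then $\gamma$ large. Then $\mathcal L$ is invertible, uniformly for $|\varphi|_d\le\varepsilon$.

The symbols of $\mathcal L_i^{-1}$ are holomorphic and polynomially bounded in $\operatorname{Re}\lambda\ge\gamma$. By the Paley–Wiener theorem these operators preserve support in $\{t\ge s\}$, for every $s$. The Neumann series shows that $\mathcal L^{-1}$ does so too.

*Step 2: tangential derivatives.* Let $V=\mathcal L^{-1}(F,G,0,0)$. Translations in $(t,z)$ act smoothly on $\mathcal L$ in operator norm, so every $(t,z)$-derivative of $V$ belongs to $\mathcal X$. These derivatives commute with $\Lambda,A,Z,\Gamma$ and act only on the coefficients. Interpolation gives

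$$(1+|\varphi|_{i+d})\,\Theta_{k-i}\le C_k\Theta_k\qquad(0\le i\le k).\tag{3.15}$$

By (3.4), Leibniz' rule and induction, the derivatives of order $k$ have $\mathcal X$-norm at most $C_k\Theta_k$. The equations then show that $V$ is also smooth in $Y$.

*Step 3: continuity.* For $t\le t_0$, the function $\mathcal C=\operatorname{Div}p+r_y$ satisfies $D\mathcal C=0$ by (3.2). It vanishes for $t\le0$, at the wall and at infinity. Since $M\ge0$, the maximum principle gives $\mathcal C=0$. Hence $r=-\int_0^y\operatorname{Div}p$. By Step 2 and Sobolev's inequality, the $(t,z)$-derivatives of $r$ of order $k$ are bounded pointwise by $C_k\Theta_k$, after increasing $d$.

*Step 4: decay.* For $Y\ge1$ and $t\le t_0$, the first equation now reads

$$(\partial_t+q\partial_z)p-(aq)^{-1}p''+\{p,p'\}=\tilde F.$$

The $(t,z)$-derivatives of $\tilde F$ of order $k$ are bounded by $C_k\Theta_ke^{-Y}$. Apply the usual energy inequality to the $(t,z)$-derivatives of $p$, multiplied by $\exp(Y-\frac12|Y-Y_0|)$ and cut off in $1\le Y\le2$. Step 2 makes the integrals finite and controls the cutoff terms. Commutator terms containing $p''$ are integrated by parts once and estimated by induction on $k$.

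The resulting bounds are uniform in $Y_0$. Sobolev's inequality gives the pointwise bound $C_k\Theta_ke^{-Y}$ for these derivatives of $p$. The $Y$-derivatives follow from the first equation, interpolation on unit intervals, $r_y=-\operatorname{Div}p$ and (3.15). Thus $|p|_k\le C_k\Theta_k$.

At the wall $p=\zeta\tau$ for some $\zeta(x)$, because $p^2(0)=0$. Subtracting the corresponding displacement proves (i).

*Step 5: uniqueness.* Let $p$ be as in (ii). Extend $(p,R)$ smoothly beyond $t=s$, with compact support in $t$ and zero wall values. A displacement has $R_\zeta=\Lambda\zeta-\zeta v_y/m$; we extend its coefficients as in Step 1. Since $|\Gamma\Lambda|\gtrsim\gamma$, a Neumann series gives a smooth $\zeta$, supported in $t\ge0$, with $\Gamma(R+R_\zeta)=0$.

Put $V=(p+\zeta u_y,\ R+R_\zeta)$. As $\mathcal F(u)=0$ for $0\le t\le s$, the data $\mathcal LV$ are supported in $t\ge s$. Hence $V=0$ for $t<s$. Its wall value gives $\zeta=0$ there, and so $p=0$. □

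### 3.4. Proof of the theorem

*Existence.* We work on $0\le x_1\le l$ with flat functions, continued by zero to $x_1<0$. Seeley's reflection operator [17] extends them beyond $l$, boundedly in every $C^k$ and uniformly in $l$. Thus Proposition 5(i) applies with constants independent of small $l$. The interpolation inequalities are uniform for the same reason.

Put $H=3(d+3)$ and $k_0=4H$. Choose a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k_0$ vanish. Place its support so that convolution uses only smaller values of $x_1$ and larger values of $y$. Define $S_Np$ by convolving $e^yp$ with this kernel at scale $1/N$, subtracting the wall value, and multiplying by $e^{-y}$. For $p$ vanishing at the wall,

$$|S_Np|_{k+i}\le CN^i|p|_k,\qquad |p-S_Np|_k\le CN^{-i}|p|_{k+i}\qquad(0\le i\le k_0).$$

Let $\varphi_0=0$ and $N_{j+1}=N_j^{4/3}$. Apply Proposition 5(i) with $\varphi_j$ and $f_j=-\mathcal F(\bar u+\varphi_j)$ to get $p_j,\zeta_j$. Set $\varphi_{j+1}=\varphi_j+S_{N_j}p_j$. Let $\mathcal Q$ be the quadratic part of $\mathcal F$, which satisfies $|\mathcal Q(p)|_d\le C|p|_{d+1}^2$. Then

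$$-f_{j+1}=\zeta_j\,\partial_yf_j+\mathcal F'(\bar u+\varphi_j)(S_{N_j}-1)p_j+\mathcal Q(S_{N_j}p_j).\tag{3.16}$$

We prove by induction that $|f_j|_d\le N_j^{-H}$ and $|\varphi_j|_{d+2}\le\varepsilon$, provided $N_0$ is large. Since $\mathcal F(\bar u)$ is flat, this holds for $j=0$ if $l$ is chosen small after $N_0$.

Put $\Phi_j(k)=1+|\varphi_j|_{k+d+2}$. As long as the induction runs,

$$|f_j|_{k+d}+|p_j|_k+\|\zeta_j\|_{C^k}\le C_k\Phi_j(k),\qquad \Phi_{j+1}(k)\le C_kN_j^{d+2}\Phi_j(k).$$

Since $\prod_{i<j}N_i\le N_j^3$, we get $\Phi_j(k_0)\le N_j^H$. We also get $\Phi_j(k)\le C_k'N_j^H$ for every $k$. On the other hand, $|p_j|_0+\|\zeta_j\|_{C^0}\le CN_j^{-H}$. As $k_0\ge10(d+2)$, interpolation gives

$$|p_j|_{d+2}+\|\zeta_j\|_{C^d}+|f_j|_{d+1}\le CN_j^{-4H/5}.$$

Summation yields $|\varphi_{j+1}|_{d+2}\le\varepsilon$. By (3.16),

$$|f_{j+1}|_d\le CN_j^{-8H/5}+CN_j^{H+d+2-k_0}\le N_{j+1}^{-H}.$$

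This closes the induction. Interpolating between the orders $0$ and $10k$, we have $|p_j|_k\le C_k''N_j^{-4H/5}$ for every $k$. Hence $\varphi_j$ converges in $\mathcal E$. The limit gives a solution, which satisfies (H1)–(H3) on $0\le x_1\le l$.

*Uniqueness.* Let $u$ be this solution and let $u+p$ be another, with $p\in\mathcal E$. By Section 2, $p$ is flat. Take a smooth extension of $u$ as $\bar u$. We have $\mathcal F'(u)p=-\mathcal Q(p)$. Restrict the right side to $0\le t\le s$ and extend it as above. Both parts of Proposition 5 then give, with norms taken over this region,

$$|p|_0\le C|p|_{d+1}^2\le C|p|_0\,|p|_{2d+2}.$$

The constant does not depend on $s$, and $|p|_{2d+2}\to0$ as $s\to0$. Thus $p=0$ near $x_1=0$. The argument can be restarted at any line $x_1=\text{const}$ up to which the solutions agree. Hence they agree for $0\le x_1\le l$. □

## 4. Discussion of the results

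**Compatible profiles.** Compatibility restricts only the Taylor series of $u_0$ at the wall. Choose any smooth $\tau(x)$ with $\tau_1>0$. Equation (2.3) determines recursively a formal series $\tau y+\sum_{i\ge2}u^{(i)}(x)y^i$. Let $u_0$ be any profile which has this series on $x_1=0$ and satisfies (H1) and $u_0-U\in\mathcal E$. We claim that $u_0$ is compatible.

By Borel's lemma there is a field with $u-U\in\mathcal E$, equal to $u_0$ on $x_1=0$, whose residual vanishes to infinite order at the wall. Suppose that the residual is $x_1^jf(x_2,y)+O(x_1^{j+1})$. Add $x_1^{j+1}p/(j+1)$ to the field, where

$$r=u_{0,1}\int_0^y\frac{f_1}{u_{0,1}^2},\qquad p=-\frac{f+r\,\partial_yu_0}{u_{0,1}}.$$

Then $p\in\mathcal E$ vanishes to infinite order at the wall, and $p_1+r_y=0$. The new residual is $O(x_1^{j+1})$. Borel's lemma in $x_1$ now gives $\bar u$.

**Admissible outer flows.** Suppose that the outer streamlines have nonzero curvature on $x_1=0$, that is, $U\times P\ne0$. On that line take $\tau=U+sP$, with any $s>0$ for which $\tau_1>0$. Then $\theta_y|_{y=0}$ and $\theta_\infty-\theta_0$ have the same sign. So $\theta$ can be continued from the wall in any way that satisfies (H2). The derivative $\partial_1\tau$ is still free, and can be chosen to satisfy (H3).

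The theorem therefore applies to an infinite-dimensional family of profiles for every such $U$, every smooth $w$ and every $M\ge0$. An example is the yawed form of the stream in [1],

$$U=(aX+bX^2,\ W),\qquad X=X_0+x_1,$$

with constants $a,b,W$. It is admissible, with arbitrary smooth spanwise periodic suction, if $W\ne0$, $aX_0+bX_0^2>0$ and $a+2bX_0\ne0$.

**The wall condition.** The sign in (H3) is used only in (3.14). If it is reversed, then $\kappa<0$. For large $|K|$, Rouché's theorem then gives a zero of $\Delta$ with $\operatorname{Re}\lambda\asymp|K|^{1/4}$. The frozen problem thus has modes of arbitrarily large growth rate, and Lemma 4 fails. We do not claim nonlinear ill-posedness in that case.

## 5. Concluding remarks

A compatible, attached, spanwise periodic profile with exponential decay has a unique smooth steady continuation for a short distance downstream, provided that its flow angle is strictly monotone and its skin-friction lines bend towards the pressure force. This gives a positive answer, for this class of steady data, to the three-dimensional existence question in [3]. No monotonicity of the streamwise velocity itself is needed. The theorem does not cover profiles with Gaussian decay or with a critical point of the flow angle, and it does not describe the layer up to separation.
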